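# Mass Dependence of the Diffusion Constant in the One-Dimensional Rayleigh Gas via Uniform-in-Time Weak Error Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting variance of a particle of mass $M$ in a one-dimensional ideal gas has been known since 1986 to lie between $\sqrt{\pi/8}$ and $\sqrt{2/\pi}$. How it depends on $M$ is a long-standing question. We prove that both bounds are strict for every $M\ne1$, so that a particle with the same mass as the atoms diffuses strictly faster than any other. For large $M$ we show that the variance per unit time is $\sqrt{\pi/8}\,(1+\frac1{2M})$ up to an error $O(M^{-2}\log^2M)$, with time sent to infinity first. This follows from a weak expansion whose error does not grow with time. The form of the expansion is modeled on a result for constant-step-size stochastic gradient descent by Feng, Gao, Li, Liu and Lu. The main new ingredient is an exact treatment of recollisions that requires no mixing.

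## 1 Introduction

The Rayleigh gas is one of the simplest mechanical models of Brownian motion. A point particle of mass $M$, called the piston, moves on the line and collides elastically with an infinite ideal gas of atoms of mass one. The only randomness is in the initial state. Since an atom can hit the piston again after an arbitrarily long time, the velocity of the piston is not a Markov process.

Let $Q_t$ be the position of the piston in equilibrium, at unit density and temperature, and set
$$D_-(M)=\liminf_{t\to\infty}\frac{\mathbb EQ_t^2}{t},\qquad D_+(M)=\limsup_{t\to\infty}\frac{\mathbb EQ_t^2}{t}.$$
The work of Harris [6] and Spitzer [13] gives $D_\pm(1)=\sqrt{2/\pi}$. Sinai and Soloveichik [12] and Szász and Tóth [14] proved that, for every $M$,
$$D_\infty:=\sqrt{\pi/8}\ \le\ D_-(M)\ \le\ D_+(M)\ \le\ \sqrt{2/\pi}=:D_1. \tag{1}$$
Simulations [2, 8, 11] show a nontrivial dependence on the mass within these bounds. Bálint, Tóth and Tóth [1, §3.3] single out any rigorous result on this dependence as one of the most interesting open questions about the model. That question is the subject of this paper.

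When an atom of velocity $v$ meets the piston at velocity $V$, the outgoing velocities are
$$V'=V-\eta(V-v),\qquad v'=v+(2-\eta)(V-v),\qquad \eta=\frac2{M+1}. \tag{2}$$
The first formula is one step of stochastic gradient descent (SGD), with step size $\eta$, for the loss $\frac12(V-v)^2$. This suggests a comparison with results for SGD.

### 1.1 Main Contribution: Dependence of the Variance on the Mass

We prove the following two statements:
$$D_\infty<D_-(M)\le D_+(M)<D_1\qquad\text{for every }M>0,\ M\neq1, \tag{3}$$
$$D_\pm(M)=D_\infty\Big(1+\frac1{2M}\Big)+O\Big(\frac{\log^2M}{M^2}\Big)\qquad\text{as }M\to\infty. \tag{4}$$

The leading term in (4) is the value expected from the diffusion approximation. Holley [7] justified that approximation for times of order $M$, and Szász and Tóth [15] for $M\ll t\ll M^{2-\epsilon}$. Our concern is the next term, which is the first to depend on the mass. Since $D_\pm(M)$ are defined at fixed $M$, finding it requires an approximation that is accurate beyond first order in $\eta$ over an infinite time horizon.

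For SGD, Feng, Gao, Li, Liu and Lu [4] obtained an approximation of this kind, of the form $u_0+\eta u_1+O(\eta^2)$. Theorem 2 is its counterpart for the mechanical system.

### 1.2 Sketch of the Main Approach

Our approach has a parallel in [4], where the idea is to replace the solution of the Kolmogorov equation by a truncated expansion in $\eta$, and to telescope along the dynamics. The terms of the expansion are explicit and local, so they can be changed in regions that the dynamics does not see.

If recollisions are ignored, the velocity has generator
$$\mathcal L\psi(V)=\int\big[\psi(V')-\psi(V)\big]\,|v-V|\,\gamma(v)\,dv,$$
where $\gamma$ is the standard normal density. The displacement is governed by the equation $\mathcal L\psi=-V$. The leading term of the formal solution is linear, so its increment at a collision is proportional to $v-V$. We truncate there and work with this increment, viewed as a weight attached to each collision. We then remove the weight from collisions whose atoms may return.

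In [4], the remaining errors are summable because of strong convexity. Here we have no decay estimate, and even an exponentially small error per unit time could eventually exceed $\sqrt t$. We therefore cancel the errors exactly. The truncation error is absorbed into an explicit weight of size $O(\eta)$. The weight of an unsafe collision is moved onto two collisions with much faster atoms, which together change the velocity of the piston in the same way.

We also use the forward–backward decomposition of Lyons and Zheng [10]. The rerouting resembles the path method for comparing Markov chains [3]. The balance identities in Lemma 2(a) are in essence those behind (1).

To prove (3), we write the two gaps in (1) as squared distances from $Q_t$ to linear statistics of the gas. We bound these below by local resampling, a familiar method for variance lower bounds [16]. The local modification that we construct is available whenever $M\ne1$.

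### 1.3 Outline

Section 2 develops the expansion and proves (4). Section 3 proves (3), and Section 4 lists what remains open. The technical proofs are in the appendices.

## 2 Main Results

**Assumption 1.** The initial state is $\omega=(V,X)$, with law $\mathbb P$. The piston starts at $0$, and its velocity $V$ has the centered normal density $\gamma_M$ of variance $1/M$. The atoms form an independent Poisson process $X$ on $\mathbb R^2$ with intensity $\lambda(dx\,dv)=\gamma(v)\,dx\,dv$.

We use the following standard facts [12, 14]. Almost surely the motion is defined for all real times, and each bounded time interval contains finitely many collisions, all binary. The state $S_t\omega=(V_t,X_t)$ seen from the piston has law $\mathbb P$. The map $R$ that reverses all velocities preserves $\mathbb P$ and reverses time.

We also use the Mecke formula
$$\mathbb E\sum_{a\in X}F(\omega,a)=\mathbb E\int F(\omega+a,a)\,\lambda(da)$$
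and its version for tuples of distinct atoms [9, Chapter 4]. Here $\omega+a$ is $\omega$ with the atom $a$ added. We write $\Delta_aF=F(\omega+a)-F(\omega)$, and $\|\cdot\|$ is the norm of $L^2(\mathbb P)$.

### 2.1 Forward and Backward Sums

A collision is described by $(V,v,X)$, where $V,v$ are the incoming velocities and $X$ consists of the other atoms. Put
$$g=v-V,\qquad U=\frac{MV+v}{M+1}=V+\frac{\eta g}2.$$
The map (2) is $\iota:(U,g)\mapsto(U,-g)$.

Let $\mathbf E$ denote integration against $\gamma_M(V)\gamma(v)\,dV\,dv$. Under $\mathbf E$, the variables $U$ and $g$ are independent centered Gaussians with variances $1/(M+1)$ and $1+1/M$. The collision measure is
$$dm=|g|\,\gamma(v)\,dv\,\mathbb P(d\omega).$$
It is invariant under $\iota$ and $R$.

A *weight* is a function $u(V,v,X)$. We define its divergence and a norm by
$$\operatorname{div}u\,(V,X)=\int(u-u\circ\iota)\,|g|\,\gamma(v)\,dv,\qquad [u]=\int\Big(|u|+\int|\Delta_bu|\,\lambda(db)\Big)dm.$$
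Equivalently, for fixed $X$ and every test function $\psi$,
$$\mathbf E[\psi(V)\operatorname{div}u]=\mathbf E\big[(\psi(V)-\psi(V'))\,|g|\,u\big]. \tag{5}$$

Consider the line through $(s,Q_s)$ with velocity $v$. Let $\chi_s^+(v)$ indicate that it misses the path of the piston during $[0,s)$, and $\chi^-_s(v)$ that it misses the path during $(s,t]$. Set
$$Z_t^+(u)=\sum_{\rm first}u-\int_0^t\!\!\int u(V_s,v,X_s)\,\chi_s^+(v)\,|v-V_s|\,\gamma(v)\,dv\,ds,$$
$$Z_t^-(u)=\sum_{\rm last}u-\int_0^t\!\!\int (u\circ\iota)(V_s,v,X_s)\,\chi_s^-(v)\,|v-V_s|\,\gamma(v)\,dv\,ds.$$
The sums run over the first, respectively last, collision of each atom within $[0,t]$. Time reversal gives
$$Z_t^-(u)(\omega)=Z_t^+(u\circ\iota\circ R)(RS_t\omega). \tag{6}$$

Finally, let $\theta(V,X)=\sup_{s\ne0}|Q_s/s|$, with $\theta=\infty$ if the motion is undefined. Note that $\theta\ge|V|$. A collision is *safe* if
$$|v|>\theta(V,X)\quad\text{and}\quad|v'|>\theta(V',X).$$

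The next three lemmas are proved in Appendix A.

**Lemma 1.** *Let $M>0$.*

*(a) If $u\in L^2(m)$ does not depend on $X$, then $Z^+(u)$ is a martingale. It has jumps $u(V_s,v)$ at rate $\chi^+_s(v)|v-V_s|\gamma(v)\,dv$, and $\|Z_t^\pm(u)\|^2\le t\|u\|^2_{L^2(m)}$.*

*(b) For every bounded weight, $\|Z_t^\pm(u)\|^2\le4t\,\|u\|_\infty[u]$.*

**Lemma 2.** *Let $M>0$.*

*(a) We have*
$$Z^+_t(\operatorname{sgn}g)-Z_t^-(\operatorname{sgn}g)=2Q_t,\qquad Z_t^+(v)-Z_t^-(v')=M(V_t-V_0).$$

*(b) If $u$ is bounded and vanishes on unsafe collisions, then*
$$Z_t^-(u)-Z_t^+(u)=\int_0^t\operatorname{div}u\,(S_s\omega)\,ds.$$

*(c) For $p\ge1$, $\mathbb E\max_{|s|\le t}|Q_s|^p\le Ct^{p/2}$. The constant depends on $p$ and $M$, and is uniform over $M\ge1$.*

In the rest of Section 2, $C$ denotes an absolute constant. Unless stated otherwise, $M\ge M_0$ for a large absolute constant $M_0$.

**Lemma 3.** *For $\kappa\ge M^{-1/2}$, the event $B=\{\theta>\kappa\}$ satisfies*
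$$\mathbb E\Big[e^{20(1+\kappa)|V|}\Big(1_B+\int|\Delta_b1_B|\,\lambda(db)\Big)\Big]\le CM^3e^{-M\kappa^2/20}.$$

### 2.2 The Truncated Expansion

Put
$$\delta=50\sqrt{\log M/M},\qquad w^\sharp=w\,1_{\{|g|>\delta\}}.$$
We write $Y_t=O_2(\alpha)$ if $\|Y_t\|\le C\alpha\sqrt t$ for all $t>0$.

Our main technical estimate says that Lemma 2(b) nearly holds for weights that pay no attention to safety. It is proved in Appendix B.

**Theorem 1.** *Suppose that $w$ does not depend on $X$ and that $|w|\le M$. Then*
$$\int_0^t\operatorname{div}w\,(V_s)\,ds=Z_t^-(w^\sharp)-Z_t^+(w^\sharp)+O_2\Big(\delta^2\sup_{|V|,|g|\le\delta}|w|+M^{-2}\Big).$$

We apply it to the truncated leading term
$$h(g)=g\,1_{\{\delta<|g|\le\sqrt M\}},$$
completed by a correction that makes the divergence exactly linear.

**Lemma 4.** *There are a constant $c$ and a smooth even function $b$ such that $w=h(g)-\operatorname{sgn}(g)\,b(U)$ satisfies $|w|\le M$ and $\operatorname{div}w=-2cV$. Moreover, $1\le c\le2$,*
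$$|b(U)|\le C(\eta+U^2),\qquad |b^{(j)}(U)|\le C(1+|U|)\quad(0\le j\le4),$$
*and*
$$\sigma^2:=c^{-2}\|w^\sharp\|^2_{L^2(m)}=D_\infty\sqrt{1+1/M}+O(\delta^4). \tag{7}$$

*Proof.* Write $\nu=1+1/M$ and define
$$k(g)=\frac1\nu\, e^{g^2/2\nu}\int_{|g|}^\infty x\,h(x)\,e^{-x^2/2\nu}\,dx.$$
This function is even and solves $gk-\nu k'=|g|h$. It vanishes for $|g|>\sqrt M$, and $0\le k\le C(1+|g|)$. Set
$$a(U)=\int k\big(\nu U+\sqrt{1-M^{-2}}\,z\big)\,\gamma(z)\,dz.$$
Since $\nu U=V+v/M$, both $\mathbf E[a(U)\mid V]$ and $\mathbf E[k(g)\mid V]$ equal $(k*\gamma)(V)$. Gaussian integration by parts in $g$, with $V=U-\eta g/2$, gives
$$\mathbf E[\,|g|h\,\psi(V)]=-\tfrac{\nu\eta}2\,\mathbf E[k(g)\psi'(V)]=-\tfrac{\nu\eta}2\,\mathbf E[a(U)\psi'(V)]=\mathbf E[g\,a(U)\psi(V)].$$
Let $c=\mathbf Ea=\mathbf Ek$ and $b=a-c$. Then
$$\operatorname{div}w=2\,\mathbf E[\,|g|h-ga+cg\mid V]=-2cV.$$

The bounds on $w$ and $b^{(j)}$ follow from those on $k$, by differentiating the Gaussian kernel. Since $a$ is even, $|a(U)-a(0)|\le CU^2$, which gives the bound on $b$.

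Next, $\int|v|^3\gamma\,dv=1/D_\infty$, so
$$\nu c=\mathbf E[\,|g|h^2]=\nu^{3/2}/D_\infty+O(\delta^4).$$
Finally, $b(U)$ is centered and independent of $g$. Hence $\|w^\sharp\|^2_{L^2(m)}=\nu c+O(\eta^2)$, and (7) follows. ∎

### 2.3 Dynamics of a Heavy Piston

Let $\mathcal N$ be a standard normal variable. For a test function $\varphi$, define
$$u_0=\mathbb E\,\varphi(\sqrt{D_\infty}\,\mathcal N),\qquad u_1=\frac{D_\infty}8\,\mathbb E\,\varphi''(\sqrt{D_\infty}\,\mathcal N).$$

**Theorem 2.** *Let $\varphi\in C^4(\mathbb R)$ satisfy $|\varphi^{(j)}|\le1$ for $j=2,3,4$. For all $M\ge2$ and $t>0$,*
$$\big|\mathbb E\,\varphi(Q_t/\sqrt t)-u_0-\eta u_1\big|\le C\Big(\eta^2\log^2\frac1\eta+\frac Mt\Big).$$

*Proof.* Since $\mathbb EQ_t=0$, we may assume $\varphi(0)=\varphi'(0)=0$. For $M\le M_0$ the claim follows from Lemma 2(c), so let $M\ge M_0$.

*Step 1: reduction to a martingale.* Take $w$ from Lemma 4 and put $Y^\pm_t=\pm Z_t^\pm(w^\sharp)/c$. We have $|w|\le C\delta^2$ when $|V|,|g|\le\delta$. Theorem 1 therefore gives
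$$Q_t=\tfrac12(Y_t^++Y_t^-)+O_2(\delta^4). \tag{8}$$

We next show that $Y^+$ and $Y^-$ are close. The weight $U1_{\{|U|\le1,\,|g|>\delta\}}$ has divergence zero and is within $C\delta^2$ of $U$ in $L^2(m)$. By Theorem 1 and Lemma 1(a),
$$Z^+_t(U)-Z_t^-(U)=O_2(\delta^2).$$
Insert $v=U+(1-\eta/2)g$ and $v'=U-(1-\eta/2)g$ into the second identity of Lemma 2(a). This gives
$$(1-\eta/2)\big(Z_t^+(g)+Z_t^-(g)\big)=M(V_t-V_0)+O_2(\delta^2).$$
Since $\|w^\sharp-g\|_{L^2(m)}\le C\delta^2$, we obtain
$$\|Y_t^+-Y_t^-\|^2\le C(\delta^4t+M). \tag{9}$$

Now $|\varphi'(x)|\le|x|$, and $|\varphi(\frac{x+y}2)-\frac{\varphi(x)+\varphi(y)}2|\le(x-y)^2/8$. By (8) and (9),
$$\mathbb E\varphi(Q_t/\sqrt t)=\tfrac12\mathbb E\varphi(Y_t^+/\sqrt t)+\tfrac12\mathbb E\varphi(Y_t^-/\sqrt t)+O(\delta^4+M/t). \tag{10}$$
Because $w^\sharp\circ\iota\circ R=w^\sharp$, (6) shows that $Y^-_t$ has the law of $-Y_t^+$. It therefore suffices to treat $Y^+$.

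*Step 2: moments of the jumps.* Set
$$q_j(V)=c^{-j}\int (w^\sharp)^j\,|g|\,\gamma(V+g)\,dg,\qquad j=2,3,4,$$
where $w^\sharp$ is regarded as a function of $(V,g)$. By Lemma 4, these functions and their first four derivatives are bounded by $C(1+|V|)^C$. Also $q_2$ is even, $q_3$ is odd, and $\mathbb Eq_2=\sigma^2$. Consequently
$$\mathbb E|q_3|\le CM^{-1/2},\qquad\mathbb Eq_4\le C,\qquad \mathbb E\big|q_2-\sigma^2-\tfrac12q_2''(0)(V^2-M^{-1})\big|\le CM^{-2}.$$

A direct computation gives
$$\operatorname{div}(U\operatorname{sgn}g)=2\,\mathbf E[gU\mid V]=-\eta M(V^2-M^{-1}).$$
Thus $\tilde w=U\operatorname{sgn}(g)1_{\{|U|\le1\}}$ satisfies, for some constant $|\beta|\le C$,
$$\mathbb E|q_2-\sigma^2-\beta\operatorname{div}\tilde w|\le CM^{-2}. \tag{11}$$
By Theorem 1 and Lemma 1(a),
$$J_s:=\int_0^s\operatorname{div}\tilde w\,(V_r)\,dr=O_2(M^{-1/2}).$$

*Step 3: telescoping.* Let $\Phi(x,s)=\mathbb E\varphi(x+\sigma\sqrt{1-s/t}\,\mathcal N)$, and apply Itô's formula to $\Phi(Y_s^+/\sqrt t,s)$. The factor $\chi_s^+$ in the jump rate equals one when $|g|>\delta$ and $\theta(S_s\omega)\le\delta/3$. By Lemma 3, dropping it changes the jump moments by $O(M^{-2})$ in $L^1$. Taylor expansion and (11) give
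$$\mathbb E\varphi(Y_t^+/\sqrt t)-\Phi(0,0)=\frac\beta{2t}\,\mathbb E\int_0^t\Phi_{xx}(Y^+_s/\sqrt t,s)\,dJ_s+O\Big(\frac1{M^2}+\frac1{\sqrt{Mt}}+\frac1t\Big).$$

The process $\Phi_{xx}(Y_s^+/\sqrt t,s)$ is bounded by one, and its drift is at most $(\sigma^2+q_2(V_s))/2t$ in absolute value. The process $J$ is adapted, continuous and of finite variation. Integration by parts therefore bounds the expected integral by $C\sqrt{t/M}$.

Since $(Mt)^{-1/2}\le M^{-2}+M/t$, (10) now yields
$$\mathbb E\varphi(Q_t/\sqrt t)=\mathbb E\varphi(\sigma\mathcal N)+O(\delta^4+M/t).$$
By (7), $\sigma^2=D_\infty(1+\eta/4)+O(\delta^4)$. Expanding $\mathbb E\varphi(\sigma\mathcal N)$ in $\sigma^2$ completes the proof. ∎

Taking $\varphi(x)=x^2/2$ and letting $t\to\infty$ gives the following.

**Corollary 1.** *The expansion (4) holds. In particular, $D_+(M')<D_-(M)$ whenever $M$ is large and $M'\ge M+C\log^2M$.*

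**Remark 1.** Khazin [8] reported numerical evidence of a non-Gaussian limit for $Q_t/\sqrt t$. By Theorem 2, any such deviation is $O(M^{-2}\log^2M)$ on smooth test functions.

## 3 Pistons of Arbitrary Mass

In this section $M\ne1$ is fixed, and constants may depend on it. We need a finite group of fast atoms that takes the piston on a short round trip. Appendix C constructs one.

**Lemma 5.** *For every $K>0$ there are an odd integer $n$ and a bounded open set $O\subset\mathbb R^{2n}$ of configurations $\xi=(x_i,w_i)_{i\le n}$ with the following properties. Start the piston at rest at $0$, with only these atoms present.*

*(a) Every atom collides during $[0,1]$, all these collisions occur in $(\frac13,\frac23)$, and $|Q_s|<1$ on $[0,1]$. At times $0$ and $1$, every atom has speed greater than $K$.*

*(b) The signs of the velocities $w_i$ are constant on $O$, and $\sum_iw_i>n$.*

*(c) The map $\Psi(\xi)=(Q_1,V_1)$ is a smooth submersion on $O$ and takes the value $0$.*

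**Theorem 3.** *For every $M>0$ with $M\ne1$, we have $D_\infty<D_-(M)\le D_+(M)<D_1$.*

*Proof. Step 1: the gaps are distances.* For an odd function $f$, let $L_t(f)$ be the sum of $f(v)$ over the initial atoms whose free trajectories cross the origin during $[0,t]$. These variables are centered, and
$$\mathbb E[L_t(f)L_t(\tilde f)]=t\int f\tilde f\,|v|\,\gamma\,dv.$$
We show in Appendix A that
$$\|Z_t^+(\operatorname{sgn}g)-L_t(\operatorname{sgn})\|^2+\|Z_t^+(v)-L_t(v)\|^2\le C\sqrt t. \tag{12}$$

By Lemma 2(a) and (6), $\|2Q_t-Z_t^+(\operatorname{sgn}g)\|=\|Z_t^+(\operatorname{sgn}g)\|$. Hence
$$\mathbb E[Q_tL_t(\operatorname{sgn})]=\mathbb EQ_t^2+o(t).$$
Formula (6) also gives $\mathbb E[Z_t^-(\operatorname{sgn}g)Z_t^-(v')]=-\mathbb E[Z_t^+(\operatorname{sgn}g)Z_t^+(v)]$. Together with both identities of Lemma 2(a), this yields
$$\mathbb E[Q_tL_t(v)]=\mathbb E[L_t(\operatorname{sgn})L_t(v)]+o(t)=t+o(t).$$
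Since $\|L_t(\operatorname{sgn})\|^2=D_1t$ and $\|L_t(v)\|^2=t/D_\infty$, we conclude that
$$\|Q_t-L_t(\operatorname{sgn})\|^2=D_1t-\mathbb EQ_t^2+o(t),$$
$$\|Q_t-L_t(D_\infty v)\|^2=\mathbb EQ_t^2-D_\infty t+o(t).$$
It remains to prove that $\liminf_t t^{-1}\|Q_t-L_t(f)\|^2>0$ for $f(v)=\operatorname{sgn}v$ and for $f(v)=D_\infty v$.

*Step 2: test variables.* Call a state *clear* if $|V|\le1$ and no atom, moving freely, comes within distance $2$ of the origin during $[0,1]$. This has positive probability. By Lemma 2(c), $\theta<\infty$ almost surely.

For $p\in\mathbb R^2$, let $T_p$ add $p$ to the position and velocity of the piston and then recenter. Choose $\kappa$ so that the event
$$\{\omega\text{ is clear},\ \ \theta(\omega)\le\kappa,\ \ \theta(T_pS_1\omega)\le\kappa\} \tag{13}$$
has positive probability for $p=0$. Translations of $X$ and of $V$ act continuously in probability. So (13) has positive probability for all small $p$.

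Put $\kappa'=3\kappa+4$ and apply Lemma 5 with $K=3\kappa'+8$. By (c), there is a bounded $\rho_+\ge0$ supported in $O$ such that $\Psi$ maps $\rho_+\,d\xi$ to the uniform distribution on a small disc centered at $0$. Reflection gives $\Psi(-\xi)=-\Psi(\xi)$. Thus $\rho(\xi)=\rho_+(\xi)-\rho_+(-\xi)$ satisfies
$$\int\rho(\xi)F(\Psi(\xi))\,d\xi=0\quad\text{for every integrable }F. \tag{14}$$

For integers $k$, let $r_k=\max\{2,\max_{k\le s\le k+1}|Q_s-Q_k|\}$. An ordered $n$-tuple of atoms $(x_i,v_i)$ of $X_j$ is an *excursion at $j$* if:

1. $\xi=(x_i,v_i-V_j)_i$ belongs to $O\cup(-O)$;
2. the state $S_j\omega$ with the tuple removed is clear;
3. $|Q_k-Q_j|+r_k\le\kappa'|k-j|$ for all integers $k\ne j$.

Define
$$W_j=\sum_{\text{excursions at }j}\frac{\rho(\xi)}{\prod_i\gamma(v_i)}.$$
An excursion consists of exactly the atoms hit during $[j,j+1]$. So the sum has at most $n!$ terms, and $|W_j|\le C$. By the Mecke formula at time $j$, an expectation $\mathbb E[W_jF]$ is computed by adding a tuple to a clear state and integrating $F$, times the indicator of condition 3, against $\rho(\xi)\,d\xi$.

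*Step 3: the rest of the system sees only $\Psi(\xi)$.* Extend the trajectories of the added atoms freely outside $[j,j+1]$. During $[k,k+1]$, with $k\ne j$, their distance from $Q_j$ is at least
$$(K-1)|k-j|/3-2>\kappa'|k-j|.$$
Under condition 3 they therefore stay outside $[Q_k-r_k,Q_k+r_k]$ during that interval.

Compare the true motion with the motion in which the added atoms are present only during $[j,j+1]$. If either satisfies condition 3, the two coincide. In the second motion, the other atoms and the path of the piston outside $(j,j+1)$ depend on $\xi$ only through $\Psi(\xi)$. Hence so does the validity of condition 3.

Suppose condition 3 holds. Then $r_j=2$ for every $\xi$, and the added atoms can neither belong to nor obstruct an excursion at $k\ne j$. So $W_k$ for $k\ne j$, and $Q_t$ for $0\le j\le t-1$, also depend on $\xi$ only through $\Psi(\xi)$. By (14),
$$\mathbb E[W_jW_k]=0\quad(k\ne j),\qquad\mathbb E[W_jQ_t]=0\quad(0\le j\le t-1). \tag{15}$$

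*Step 4: the flux sees more.* Let $t/3\le j\le2t/3$. The initial data of the other atoms do not depend on $\xi$, so by (14) they contribute nothing to $\mathbb E[W_jL_t(f)]$. The incoming lines of the added atoms cross the origin at times $j+O(1+|Q_j|)$. These times lie in $[0,t]$ except on an event of probability $o(1)$. Thus, uniformly in $j$,
$$\mathbb E[W_jL_t(f)]=\beta_f+o(1),\qquad\beta_f=\mathbb E\sum_{\text{excursions at }0}\frac{\rho(\xi)}{\prod_i\gamma(v_i)}\sum_if(v_i).$$

By Lemma 5(b) and the oddness of $n$, the sum $\sum_if(v_i)$ has one strict sign on $O$ and the opposite sign on $-O$. So there is no cancellation in $\beta_f$. The event (13) with $p=\Psi(\xi)$ implies conditions 2 and 3 and has positive probability. Hence $\beta_f\neq0$.

Let $W=\sum_{t/3\le j\le2t/3}W_j$. By (15), $\|W\|\le C\sqrt t$ and
$$\big|\mathbb E[W(Q_t-L_t(f))]\big|=|\beta_f|\,t/3+o(t).$$
The Cauchy–Schwarz inequality completes the proof. ∎

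## 4 Conclusion

Among all masses, the upper bound in (1) is attained only at $M=1$, and the lower bound is never attained. For a heavy piston, the excess over the lower bound is asymptotic to $D_\infty/2M$. The truncated expansion that gives this term is valid for arbitrarily long times, although the dynamics has memory.

Our results hold for both $D_-$ and $D_+$, and we do not prove that these coincide. We also do not prove monotonicity on all of $(1,\infty)$. The gaps in Theorem 3 are not shown to be uniform as $M\to0$, so the light-mass limit studied in [1, 2] is not decided here.

## Appendix A. Proofs of the Technical Lemmas

**Proof of Lemma 1.** For $a=(x,v)\notin X$, let $\tau_a$ be the first time $s\ge0$ with $x+vs=Q_s$. Put
$$H_a=u(V_{\tau_a},v,X_{\tau_a})\,1_{\{\tau_a\le t\}}.$$
Adding $a$ does not change the motion during $[0,\tau_a)$. For fixed $v$, the map $x\mapsto\tau_a$ sends Lebesgue measure to $\chi_s^+(v)|v-V_s|\,ds$. Therefore
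$$Z_t^+(u)=\mathcal I(H):=\sum_{a\in X}H_a(\omega-a)-\int H_a\,\lambda(da).$$
By the Mecke formula this has mean zero. The same holds if $u$ is multiplied by a bounded predictable functional of the path of the piston. This identifies the jump rate and proves (a).

The Mecke formula for pairs gives the usual isometry for the Poisson Skorokhod integral,
$$\mathbb E\,\mathcal I(H)^2=\mathbb E\int H_a^2\,\lambda(da)+\mathbb E\iint\Delta_bH_a\,\Delta_aH_b\,\lambda(da)\lambda(db). \tag{16}$$
It is valid when the sum and the integral of $|H|$ are square integrable. By (a), this is so when $|u|\le C(1+|v|)$.

Now let $u$ be bounded. The first term of (16) is at most $t\|u\|_\infty\int|u|\,dm$. In the second, pairs with $\tau_a,\tau_b>t$ contribute nothing, and finite ties have measure zero. By symmetry, it is twice the integral over $\tau_a<\tau_b$, $\tau_a\le t$.

For such a pair, adding $b$ leaves $\tau_a$ and $V_{\tau_a}$ unchanged and adds one atom to $X_{\tau_a}$. The map from $b$ to that atom preserves $\lambda$. Since $|\Delta_aH_b|\le2\|u\|_\infty$, the second term is at most
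$$4t\|u\|_\infty\iint|\Delta_bu|\,\lambda(db)\,dm.$$
This proves (b) for $Z^+$. The statements for $Z^-$ follow from (6). ∎

**Proof of (12).** The two differences have the form $\mathcal I(H-H^0)$. Here $H_a$ equals $-\operatorname{sgn}(x)1_{\{\tau_a\le t\}}$ or $v1_{\{\tau_a\le t\}}$, and $H^0$ is the same expression for the path $Q\equiv0$.

The second term of (16) vanishes, because $H^0$ is deterministic and $\Delta_bH_a=0$ when $\tau_a<\tau_b$. For each $v$, the functions $H$ and $H^0$ differ on a set of $x$ of length at most $2\max_{s\le t}|Q_s|$. Lemma 2(c) gives the claim. ∎

**Proof of Lemma 2.** (a) Fix $v$ and let $y_s=Q_s-vs$, with maximum $\bar y$ and minimum $\underline y$ on $[0,t]$. The factors $\chi^+$ and $\chi^-$ select the first and the last visit of $y$ to each level. Hence
$$\int_0^t\dot y\,\chi^+ds=\bar y+\underline y,\qquad\int_0^t\dot y\,\chi^-ds=2y_t-\bar y-\underline y,\qquad\int_0^t|\dot y|\,\chi^\pm ds=\bar y-\underline y.$$

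For the weight $\operatorname{sgn}g$, the sums in $Z^+$ and $Z^-$ agree, because each atom stays on its own side of the piston. The backward integral exceeds the forward one by $\int2y_t\,\gamma\,dv=2Q_t$.

In $Z^+(v)$ and $Z^-(v')$ the integrals agree. The sums differ by $M(V_t-V_0)$, by conservation of momentum.

(b) In a safe collision, the incoming line misses the past trajectory of $(V,X)$ and the outgoing line misses the future trajectory of $(V',X)$. So it is the only collision of its atom, and the two sums agree. Likewise $\chi^+=1$ where $u\ne0$, and $\chi^-=1$ where $u\circ\iota\ne0$. Subtracting gives the identity.

(c) The martingale $Z^+(\operatorname{sgn}g)$ has jumps of size one and predictable variation at most $\int_0^t(1+|V_s|)\,ds$. The Burkholder–Rosenthal inequality, (6) and part (a) give $\mathbb E|Q_t|^p\le Ct^{p/2}$ for $t\ge1$ and $p\ge2$. For $t\le1$ this follows from $Q_t=\int_0^tV_s\,ds$.

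The increments of $Q$ are stationary, so Kolmogorov's chaining bound gives the maximal inequality for $p>2$. Smaller $p$ follow by Hölder's inequality. ∎

**Proof of Lemma 3.** Let $T=\inf\{|s|:|Q_s|>\kappa|s|\}$, so that $B=\{T<\infty\}$.

Divide $[0,s]$ into equal intervals. When they are short enough, every collision is the first in its interval. By Lemma 1(a), stationarity and Fatou's lemma, the expected number of collisions in $[0,s]$ with $|V'|>\kappa$ is at most $s\,m(|V'|>\kappa)$. Hence
$$\mathbb P(T<s)\le C(1+s)e^{-M\kappa^2/4}.$$
Lemma 2(c) with $p=18$, summed over dyadic times, gives
$$\mathbb P(s\le T<\infty)\le C(\kappa^2s)^{-9}\le C(M/s)^9.$$
Let $B_j=\{2^j\le T+1<2^{j+1}\}$ for $j\ge0$. The geometric mean of the two bounds gives
$$\mathbb P(B_j)\le CM^{9/2}\,2^{-4j}e^{-M\kappa^2/8}.$$

For $b=(y,z)$, put $s_b=|y|/(\kappa+|z|)$. The free trajectory of $b$ lies outside the cone $\{|x|\le\kappa|s|\}$ for $|s|<s_b$. So if one of $T(\omega)$ and $T(\omega+b)$ is less than $s_b$, the two are equal. Consequently, if exactly one of them is finite, it is at least $s_b$.

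By the Mecke formula, the expectation in the lemma is at most
$$\mathbb E\big[e^{20(1+\kappa)|V|}(1+N(T))1_B\big],\qquad N(s)=\lambda\{b:s_b\le s\}+\#\{b\in X:s_b\le s\}.$$
The $L^4$ norm of $1+N(2^{j+1})$ is at most $C(1+\kappa)2^j$, and that of the exponential factor is at most $Ce^{\kappa^2}$. Hölder's inequality on each $B_j$ bounds the expectation by
$$C(1+\kappa)e^{\kappa^2}M^{9/4}e^{-M\kappa^2/16}\sum_j2^{-j}.$$
This is sufficient for $M\ge M_0$. ∎

## Appendix B. Proof of the Uniform-in-Time Estimate

**Proof of Theorem 1.** For fixed $X$, regard a collision as a directed edge from $V$ to $V'=V+\eta g$. By (5), moving mass from an edge onto each edge of a path with the same endpoints does not change the divergence.

*Routes.* Let $\ell_0=\delta$, let $\ell_k=k$ for $k\ge1$, and put $\bar k=\max(k,1)$. Let $\zeta$ be an auxiliary variable, uniform on $[2,3]$. The *route of level $k$* of an edge is defined as follows.

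- If $|g|>\ell_k$, it is the edge itself.
- If $|g|\le\ell_k$, it is the path $V\to W\to V'$, where $W=V+\eta\bar k\zeta$.

In both cases, each edge of the route has relative speed at least $\ell_k$. Let $G_k$ be the event that $\theta(\cdot,X)\le\ell_k/3$ at every vertex of the route. Since $\theta\ge|V|$, all edges of the route are safe on $G_k$.

We claim that
$$\beta_k:=\iint\Big(1_{G_k^c}+\int|\Delta_b1_{G_k}|\,\lambda(db)\Big)dm\,d\zeta\le C\bar kM^3e^{-M\ell_k^2/180}. \tag{17}$$
Under $m$, each of $V$ and $V'$ has density at most $(1+|\cdot|)\gamma_M$. On $\{|g|\le\ell_k\}$, the vertex $W$ has density at most
$$\bar k\,\gamma_M(W-\eta\bar k\zeta)\le\bar k\,e^{6\bar k|W|}\gamma_M(W).$$
Lemma 3 with $\kappa=\ell_k/3$, applied at each vertex, gives (17).

Define
$$E_0=\bigcap_{j\ge0}G_j,\qquad E_k=G_{k-1}^c\cap\bigcap_{j\ge k}G_j\quad(k\ge1).$$
By (17) and the Borel–Cantelli lemma, these events form a partition up to a null set.

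*Rerouted weights.* For a function $F(V,g,\zeta,X)$, send the signed mass $wF\,dm\,d\zeta$ along the routes of level $k$. Let $\mathcal T_kF$ be the density, with respect to $m$, of the resulting measure on edges. Then
$$\operatorname{div}\mathcal T_kF=\operatorname{div}\Big(w\int F\,d\zeta\Big),\qquad[\mathcal T_kF]\le2M\int[F]\,d\zeta. \tag{18}$$

Suppose that $|F|\le1$ and that $F=0$ for $|V|>\ell_k$. The routes with one edge contribute at most $M$ to $|\mathcal T_kF|$. The routes with two edges contribute at most
$$Ce^{C\bar k^2}\,\ell_k^2\sup_{|V|,|g|\le\ell_k}|w|. \tag{19}$$

To see (19), write the velocity density of $m$ in the two forms
$$|g|\,\gamma_M(V)\gamma(V+g)=|g|\,\gamma_M(V')\gamma(V'-g).$$
The first new edge shares $V$ with the original edge and the second shares $V'$, so the factor $\gamma_M$ cancels in each case. The new relative velocities are $\bar k\zeta$ and $g-\bar k\zeta$. Given $g$, each has density at most one and absolute value in $[1,4\bar k]$. The atom velocities involved are at most $6\bar k$ in absolute value. Integrating $|w||g|$ over $|g|\le\ell_k$ gives (19).

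*Summation.* Each $u^{(k)}=\mathcal T_k1_{E_k}$ is bounded and vanishes on unsafe collisions. By (18), $\sum_k\operatorname{div}u^{(k)}=\operatorname{div}w$ in $L^1(\mathbb P)$. Lemma 2(b) gives
$$\int_0^t\operatorname{div}w\,(V_s)\,ds=\sum_{k\ge0}\big(Z_t^-(u^{(k)})-Z_t^+(u^{(k)})\big). \tag{20}$$

For $k\ge1$, the event $E_k$ is contained in $G_{k-1}^c$ and involves only the $G_j$ with $j\ge k-1$. Lemma 1(b), (18) and (19) therefore give
$$t^{-1}\|Z_t^\pm(u^{(k)})\|^2\le CM^2e^{Ck^2}\sum_{j\ge k-1}\beta_j.$$
For $M\ge M_0$, the sum over $k\ge1$ of the square roots of these bounds is at most
$$CM^{5/2}\big(e^{-M\delta^2/360}+e^{-M/400}\big)\le CM^{-2}.$$

For $k=0$, write
$$u^{(0)}=\mathcal T_01_{\{|V|\le\delta\}}-\mathcal T_0\big(1_{\{|V|\le\delta\}}1_{E_0^c}\big).$$
The second term contributes $O_2(M^{-2})$, by the same estimate. The first does not depend on $X$. It equals $w^\sharp1_{\{|V|\le\delta\}}$ plus a function bounded by (19) with $k=0$. Finally,
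$$\|w1_{\{|V|>\delta\}}\|_{L^2(m)}\le CM^{-2}.$$
Applying Lemma 1(a) to these remainders and substituting in (20) proves the theorem. ∎

## Appendix C. Construction of the Excursion

**Proof of Lemma 5.** A collision with $U=0$ reverses both velocities. An atom can therefore act once as a fixed wall at a prescribed point, while staying strictly on its own side of that point at all other times. The last property persists if its velocity is changed slightly and the place and time of the collision are kept.

*The launch.* Place the piston at rest at $0$, and send one atom towards it from the right. Put a wall at $-1$, realized by a new atom at each bounce.

In mass-weighted coordinates, the piston and the right atom form a billiard in a wedge, as in [5]. The initial straight line misses the vertex. By unfolding, there are finitely many collisions, all binary, and they alternate between the atom and the wall. At least one is with the wall. The final velocities satisfy $0\le V_{\rm f}\le v_{\rm f}$.

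Now perturb the velocity of the last wall atom. There are two cases.

- If the last collision is with the wall, then $V_{\rm f}>0$, and we can decrease $V_{\rm f}$ slightly.
- If it is with the right atom, then $V_{\rm f}<v_{\rm f}$. The derivative of $V_{\rm f}$ under the perturbation is $\eta(1-\eta)$, which is nonzero because $M\ne1$. So we can increase $V_{\rm f}$ slightly.

In both cases, the piston leaves with a velocity $a$ satisfying $0<a<v_{\rm f}$.

*The round trip.* Choose a point $d$ to the right of all collisions of the launch, and choose $a'<a$ close to $a$. Use three further atoms to change the velocity of the piston:

1. from $a$ to $-a'$ at the point $d$;
2. from $-a'$ to $a$ at the point $-1$;
3. from $a$ to $-a$ at the point $d$.

Then perform the time reversal of the launch with new atoms. We call this the landing. It leaves the piston at rest at $0$.

No unintended collision occurs. The piston stays in $[-1,d]$, and each wall atom or turning atom touches this interval only at its own collision. The right atom of the launch outruns the piston and passes $d$ before it does. The same holds in reverse for the landing.

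The launch and the landing use equally many atoms, so the total number $n$ is odd. By conservation of momentum, their incoming velocities sum to $Ma$. By (2), the three turning atoms have incoming velocities
$$a-\frac{a+a'}\eta,\qquad-a'+\frac{a+a'}\eta,\qquad-Ma.$$
The sum of all incoming velocities is thus $a-a'>0$.

All initial and final velocities of the atoms are nonzero. The dynamics is invariant under separate dilations of space and time. We may therefore make the round trip as short and as narrow as we like, and all these speeds as large as we like. After a time shift, this gives a configuration $\xi_0$ with $\Psi(\xi_0)=0$ that satisfies (a) and the inequality in (b). The collisions are transversal and occur at distinct times. Hence (a) and (b) hold, and $\Psi$ is smooth, on a neighborhood of $\xi_0$.

It remains to prove (c). Apply a small translation and Galilean boost to the landing. Then adjust the position and velocity of the third turning atom so that it sends the piston onto the new incoming line. This produces any prescribed small value of $\Psi$, with smooth dependence on that value. So $\Psi$ has a smooth right inverse through $\xi_0$, and it is a submersion on a small neighborhood $O$ of $\xi_0$. ∎
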